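# ORDER-OPTIMAL REGRET AGAINST MYOPIC AND DISCOUNTING AGENTS IN A QUADRATIC PRINCIPAL-AGENT GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal (P) who neither knows the type of an agent (A) nor sees his actions exactly pays for both handicaps. For the scalar quadratic-Gaussian game of Velicheti et al. (2026), existing regret bounds use a baseline that includes the cost of observation noise. We compete instead with the first best, in which P knows the type and controls both actions. Suppose that P can commit to arbitrary incentive laws, learns only from noisy actions, and knows A's discount factor $\delta\in[0,1]$. We show that her optimal regret over $T$ rounds is of order $\log T+\kappa^2\sum_{t=1}^T\delta^{t-1}$, where $\kappa$ is an explicit function of her cost parameter. Our policy uses laws that become very steep as $T$ grows. We also show that against a myopic agent, affine or uniformly Lipschitz laws have linear regret, except at one value of the cost parameter.

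## 1 INTRODUCTION

In incentive design, a principal P announces how her action will depend on that of an agent A, so that his self-interested response serves her objective. When she knows his preferences and sees his action, an affine law often yields her best possible cost; see Başar (1984). She loses this guarantee when A has a private type, and also when she monitors him through noise, as in Holmström (1979).

Velicheti et al. (2026) asked whether repetition can remove the first of these losses. In a scalar quadratic game with cost parameter $\beta>0$ and noise variance $\sigma^2$, they proved that explore-then-commit has regret $O(\sqrt T)$ against a myopic agent. They also showed that a forward-looking agent can make this regret linear. For the same game with bounded types, Güçlü et al. (2026) obtained the minimax rate $\max\{\log T,\min\{C_T,T\}\}$, where $C_T$ is a budget on A's deviations from myopic play. Both papers fix the slope of an affine law. Their baseline therefore exceeds the first best by $3(1-\beta)^2\sigma^2/\beta^2$ in every round.

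Related questions have been studied in other models. Vasileiou et al. (2026) give sublinear regret bounds for adaptive incentive design. Amin et al. (2013) show that a seller's regret must grow with a buyer's discounted horizon, and Zuo (2026) matches their bound with menus when choices are observed exactly. Haghtalab et al. (2022) limit manipulation by delaying the use of feedback. Baron & Besanko (1984) show that repetition does not help a committed regulator to screen a fixed type when both parties are equally patient.

We determine the order of the optimal regret in the game of Velicheti et al. (2026) over all incentive laws, measured against the first best. P commits to her policy and knows A's discount factor $\delta$, and A has no manipulation budget. The answer is

$$\log T+\kappa^2L,\qquad L=\sum_{t=1}^T\delta^{t-1},\qquad \kappa=\frac{2(\beta^2+2\beta-2)}{(3\beta+2)^2}.$$

For a myopic agent, or any fixed $\delta<1$, the optimal regret against the earlier baseline is thus $-3(1-\beta)^2\sigma^2T/\beta^2+\Theta(\log T)$. When $\beta\ne1$, this improves P's cost over the earlier guarantees by an amount linear in $T$.

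Several of our tools are borrowed. Enforcing an action through rare, extreme penalties is due to Mirrlees (1999). Our search adapts the backtracking walk of Feige et al. (1994), and Han et al. (2024) use bisection to learn an agent's type from his choices. Güçlü et al. (2026) also bound the information in A's actions by P's regret. The difficulty here is that a Mirrlees penalty suppresses A's response to his type, which is what P needs to observe. We therefore build separate laws that extract information at a constant rate and a constant cost per round. For a discounting agent, we make these rounds nearly cheap talk and arrange the later rounds so that he wants P to learn.

## 2 THE QUADRATIC INCENTIVE GAME AND A STATIC FORCING LAW

P chooses $u\in\mathbb R$, A chooses $v\in\mathbb R$, and their costs are

$$c_P=(\theta-u-v)^2+2u^2+\beta v^2,\qquad c_A=(\theta-u-v)^2+v^2. \tag{1}$$

Only A knows $\theta\sim\mathcal N(z_0,\sigma_0^2)$. P observes $y=v+w$, where $w\sim\mathcal N(0,\sigma^2)$, and plays $u=\Gamma(y)$ according to an announced law $\Gamma$. We assume $\sigma,\sigma_0>0$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\sigma,z_0,\sigma_0$ and on a compact subinterval of $(0,\infty)$ containing $\beta$.

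Put $a=\beta/(3\beta+2)$, $b=2/(3\beta+2)$ and $s=a+b$. The first-best pair, which minimizes $c_P$, is $(a\theta,b\theta)$. P's excess cost over it is

$$\ell(u,v;\theta)=(u+v-s\theta)^2+2(u-a\theta)^2+\beta(v-b\theta)^2\asymp(u-a\theta)^2+(v-b\theta)^2. \tag{2}$$

Direct calculation gives

$$\kappa=s-s^2-b^2\in(-1,1/4). \tag{3}$$

If P offered the pair $(az,bz)$ for a reported type $z$, then A would pay $\theta^2-2s\theta z+(s-\kappa)z^2$. So $\kappa$ measures his incentive to misreport. It vanishes only at $\beta=\sqrt3-1$.

We first show that P can enforce any target $(u^\circ,v^\circ)$ almost for free, without knowing $\theta$. For $k\ge\max\{1,\sigma^{-2}\}$, consider the *forcing law*

$$\Gamma(y)=u^\circ+g(y-v^\circ),\qquad g(x)=k^{-1/2}e^{-k^2\sigma^2}\sinh(kx). \tag{4}$$

Write $x=v-v^\circ$. The first two moments of $g(x+w)$ are

$$g_1(x)=k^{-1/2}e^{-k^2\sigma^2/2}\sinh(kx),\qquad g_2(x)=\frac1k\Big[\sinh^2(kx)+\frac{1-e^{-2k^2\sigma^2}}2\Big].$$

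Hence $x^2\le g_2/k$, $g_1^2\le g_2/k$, $xg_1\ge0$ and $g_2(0)\le1/(2k)$. Set $r=\theta-u^\circ-v^\circ$ and $B=|v^\circ-r|+|r|$. A's expected cost exceeds $c_A(u^\circ,v^\circ;\theta)$ by

$$\Delta(x)=2(v^\circ-r)x-2rg_1+2x^2+2xg_1+g_2\ \ge\ g_2-2B\sqrt{g_2/k}\ \ge\ \frac{g_2}2-\frac{2B^2}k.$$

The function $\Delta$ is continuous and coercive, and $\Delta(0)\le1/(2k)$. At any minimizer we therefore have $-2B^2/k\le\Delta\le1/(2k)$ and $g_2\le(1+4B^2)/k$. Thus every stage-optimal response to (4) satisfies

$$\big|\mathbb E c_A-c_A(u^\circ,v^\circ;\theta)\big|+\mathbb E(u-u^\circ)^2+(v-v^\circ)^2\le\frac Ck\big(1+\theta^2+(u^\circ)^2+(v^\circ)^2\big). \tag{5}$$

## 3 THE REPEATED GAME AND A LIMIT ON LEARNING

The game is played for $T\ge2$ rounds, with $\theta$ fixed and independent noises $w_t$. P commits to a *policy*, which selects a measurable law $\Gamma_t$ from $y_1,\dots,y_{t-1}$ and possibly an independent random seed. As in Velicheti et al. (2026), she does not use her realized costs. A knows $\theta$ and the policy. He sees $\Gamma_t$ and the past observations before choosing $v_t$, and he may randomize.

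For $\delta\in(0,1]$, a *best response* minimizes $\mathbb E_\theta\sum_t\delta^{t-1}c_A(u_t,v_t;\theta)$ for each $\theta$. For $\delta=0$, A is myopic: he minimizes his expected cost in each round, and $L=1$. The regret at type $\theta$ and its prior mean are

$$R(\theta)=\mathbb E_\theta\sum_{t=1}^T\ell(u_t,v_t;\theta),\qquad \mathcal R=\mathbb E R(\theta). \tag{6}$$

By equation (5) of Velicheti et al. (2026), the regret against their baseline is

$$\mathcal R-\frac{3(1-\beta)^2}{\beta^2}\sigma^2T. \tag{7}$$

We now bound $\mathcal R$ from below for every policy and every strategy of A, even a cooperative one. Assume $\mathcal R<\infty$. Let $\mathcal F_t$ be generated by P's seed and $y_1,\dots,y_t$, and put

$$\Sigma_t=\mathbb E\operatorname{Var}(\theta\mid\mathcal F_t),\qquad V_t=\mathbb E\operatorname{Var}(v_t\mid\mathcal F_{t-1}).$$

Since $u_t$ is $\mathcal F_t$-measurable, $\mathbb E(u_t-a\theta)^2\ge a^2\Sigma_t$. The sequence $\Sigma_t$ is nonincreasing, so (2) gives $T\Sigma_T\le\sum_{t=1}^T\Sigma_t\le C\mathcal R$. Moreover, $V_t\le2\mathbb E(v_t-b\theta)^2+2b^2\Sigma_{t-1}$, so $\sum_tV_t\le C(\mathcal R+1)$.

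We use the fact that a real random variable of variance $V$ has differential entropy at most $\frac12\log(2\pi eV)$; see Cover & Thomas (2006). Together with Jensen's inequality, it gives the mutual information bounds

$$\mathcal I(\theta;y_t\mid\mathcal F_{t-1})\le h(y_t\mid\mathcal F_{t-1})-h(w_t)\le\frac{V_t}{2\sigma^2},\qquad \mathcal I(\theta;\mathcal F_T)\ge\frac12\log\frac{\sigma_0^2}{\Sigma_T}.$$

By the chain rule, $\Sigma_T\ge ce^{-C\mathcal R}$, and so $\mathcal Re^{C\mathcal R}\ge cT$. Since $xe^{Cx}\le e^{(C+1)x}-1$ for $x\ge0$, we conclude that

$$\mathcal R\ge c\log T. \tag{8}$$

## 4 SEARCH-THEN-COMMIT INCENTIVE POLICY

Our policy searches for $H=4n$ rounds, where $n=\lceil\log_3T\rceil$, and then commits to forcing laws. If $H\ge T$, then $T\le12$, and $\Gamma_t\equiv0$ gives $R(\theta)\le C\theta^2$ for every $\delta$. We therefore assume $H<T$. In this section A is myopic.

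**Asking a question.** For an integer $N\ge200$, put $\eta=50/N\le1/4$ and

$$\psi(y)=50\sigma\operatorname{sgn}\big(\sin(\pi Ny/\sigma)\big)\mathbf 1\{|y|<\sigma\}.$$

This function penalizes observations near zero, and its oscillation keeps its mean small. Let $\mu(v)=\mathbb E\psi(v+w)$ and

$$p(v)=\mathbb E\psi(v+w)^2=2500\sigma^2\Pr(|v+w|<\sigma).$$

The function $\mu$ is odd, while $p$ is even and decreasing in $|v|$.

The antiderivative of $\psi$ that vanishes outside $(-\sigma,\sigma)$ is bounded by $\eta\sigma^2$. The noise density $\phi$ satisfies $\|\phi'\|_1\le1/\sigma$ and $\|\phi''\|_1\le2/\sigma^2$. Integrating by parts and differentiating the density, we get, for all $v$,

$$|\mu(v)|\le\eta\sigma,\qquad|\mu'(v)|\le2\eta,\qquad\mathbb E[w\psi(v+w)]=\sigma^2\mu'(v). \tag{9}$$

Also, $\Pr(|3\sigma+w|<\sigma)>0.0227$ and $\Pr(|4\sigma+w|<\sigma)<0.0014$, so

$$p(v)-p(4\sigma)\ge50\sigma^2\qquad\text{for }|v|\le3\sigma. \tag{10}$$

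To ask whether $\theta>q$, P announces $\Gamma(y)=q+\psi(y)$ and takes the sign of $y$ as the answer. With $e=\theta-q$, A's expected cost is

$$J(v)=e^2-2e\big(v+\mu(v)\big)+F(v),\qquad F(v)=2v^2+2v\mu(v)+p(v).$$

Here $F$ is even, and $v+\mu(v)$ is odd and strictly increasing by (9). For $0\le v\le3\sigma$, (9) and (10) give

$$F(v)-F(4\sigma)\ge(50-32-3.5)\sigma^2>0.$$

Suppose $e>0$. Then $J(-v)>J(v)$ for $v>0$, and $J(v)>J(4\sigma)$ for $0\le v\le3\sigma$. Hence every minimizer exceeds $3\sigma$. The case $e<0$ is symmetric. So for $\theta\ne q$, the answer is wrong with probability at most $\Pr(w>3\sigma)<1/500$, however close $\theta$ is to $q$.

A minimizer also satisfies $v^2\le J(0)\le e^2+C$. The regret of the round is therefore at most $C(1+\theta^2+(q-\theta)^2)$.

**Searching the line.** Call the intervals $[3^j(i-\frac12),3^j(i+\frac12))$, with $i,j\in\mathbb Z$, *nodes*. The three thirds of a node are its children. Every node has one parent, and its ancestors exhaust $\mathbb R$. Let $\mathcal Q$ be the countable set of endpoints of nodes, and fix $\theta\notin\mathcal Q$.

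P starts at $I_0=[-\frac12,\frac12)$. In each of $n$ steps, she asks about the four endpoints of the children of her current node. If the four answers are exactly those of a point inside some child, she moves to that child. Otherwise she moves to the parent. Her estimate $z$ is the midpoint of the final node $I_n$.

For a node $I$, let $\hat I$ be the smallest node containing both $I$ and $\theta$, and put $D(I)=|\hat I|^2/|I|$. Every point in the closure of $I$ is within $|\hat I|\le D(I)$ of $\theta$. Each move changes $D$ as follows.

- If $\theta\in I$, moving to the child that contains $\theta$ divides $D$ by 3. Every other move multiplies it by 3.
- If $\theta\notin I$, no move changes $\hat I$. Moving to the parent divides $D$ by 3, and moving to a child multiplies it by 3.

Four correct answers thus always divide $D$ by 3. Suppose that each answer, given the past, is wrong with probability at most $1/500$. Then

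$$\mathbb E_\theta D(I_{j+1})^2\le\Big(\frac19+9\cdot\frac4{500}\Big)\mathbb E_\theta D(I_j)^2\le\frac13\mathbb E_\theta D(I_j)^2.$$

Since $D(I_0)\le\max\{1,6|\theta|\}^2$, the question points $q_t$ and the estimate $z$ satisfy

$$\mathbb E_\theta(q_t-\theta)^2\le C(1+\theta^4),\qquad\mathbb E_\theta(z-\theta)^2\le\frac{C(1+\theta^4)}T. \tag{11}$$

**Committing.** In each round $t>H$, P uses (4) with target $(a_tz,b_tz)$ and $k=k_0T$. Here $k_0\ge\max\{1,\sigma^{-2}\}$ is a constant, and $a_t,b_t$ are deterministic and bounded by $C$. By (2) and (5), the regret of these rounds under stage-optimal play is at most

$$C\Big[T\,\mathbb E_\theta(z-\theta)^2+1+\theta^2+\theta^2\sum_{t>H}\big((a_t-a)^2+(b_t-b)^2\big)\Big]. \tag{12}$$

For a myopic agent, take $N=200$ and $(a_t,b_t)=(a,b)$. By (11), the search costs at most $CH(1+\theta^4)$, and (12) is at most $C(1+\theta^4)$. Together with (7) and (8), this proves our first result.

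**Theorem 1.** *Let A be myopic and $T\ge2$. The search-then-commit policy is deterministic and does not use the prior. Under every best response,*

$$R(\theta)\le C(1+\theta^4)\log T\qquad\text{for all }\theta\notin\mathcal Q.$$

*Every policy has $\mathcal R\ge c\log T$. Hence the optimal regret against the baseline of Velicheti et al. (2026) is*

$$-\frac{3(1-\beta)^2}{\beta^2}\sigma^2T+\Theta(\log T).$$

**Why steep laws are needed.** Let $\beta\ne1$, and for this argument let constants depend on $\beta$ itself. Fix a $G$-Lipschitz law, a type $\theta\in[1,2]$ and a myopic response $v$. Put $\bar u=\mathbb E\Gamma(v+w)$, $X=\Gamma(v+w)-\bar u$ and $r=\theta-v-\bar u$. The regret of the round is $\varrho=\ell(\bar u,v;\theta)+3\mathbb EX^2$. Suppose $\varrho\le1$.

Differentiating the Gaussian density gives A's first-order condition,

$$2\sigma^2(v-r)=2r\,\mathbb E[wX]-\mathbb E[wX^2].$$

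Since $1-s=\beta b$, we have $|v-r-(1-\beta)b\theta|\le C\sqrt\varrho$. Also $|r|\le C$, $|\mathbb E[wX]|\le C\sqrt\varrho$ and $|X|\le G(|w|+\sigma)$. Splitting the last expectation at $|w|=\xi\sigma$, for $\xi\ge1$, yields

$$|1-\beta|\le C\big(\sqrt\varrho+\xi\varrho+G^2e^{-\xi^2/4}\big).$$

Taking $\xi$ to be a large constant multiple of $\sqrt{\log(G+2)}$ shows that $\varrho\ge c/\sqrt{\log(G+2)}$. This bound is trivial if $\varrho>1$. For an affine law, either the slope has magnitude at most 1 and $\varrho\ge c$, or $\varrho\ge3\mathbb EX^2\ge3\sigma^2$. Summing over rounds and using $\Pr(\theta\in[1,2])>0$ gives the following.

**Proposition 1.** *Let A be myopic and $\beta\ne1$. There is $c=c(\beta,\sigma,z_0,\sigma_0)>0$ such that $\mathcal R\ge cT$ whenever all announced laws are affine, and $\mathcal R\ge cT/\sqrt{\log(G+2)}$ whenever they are all $G$-Lipschitz.*

## 5 THE CASE WITH A DISCOUNTING AGENT

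Now let $\delta\in(0,1]$, and write $\omega_t=\delta^{t-1}$. P keeps the same search. She changes the law used to ask questions and the targets of the commitment phase.

**Making answers nearly free.** In every search round, P announces $\Gamma(y)=-y+\psi(y)$ and reads the sign of $y$ as the answer about $q_t$. A can compute $q_t$ from the past observations. Since $u+v=-w+\psi(v+w)$, (9) shows that his expected stage cost is

$$\theta^2+\sigma^2+W(v)-2\theta\mu(v)-2\sigma^2\mu'(v),\qquad W(v)=v^2+p(v). \tag{13}$$

The last two terms are bounded by $C\eta(1+|\theta|)$, uniformly in $v$. The function $W$ is even, continuous and coercive, and it does not depend on $N$. By (10), it has global minimizers $\pm d$ with $d>3\sigma$. A can thus give either reliable answer at almost the same cost, so these rounds approximate cheap talk in the sense of Crawford & Sobel (1982). The regret of a search round is at most $C(1+\theta^2+v^2)$.

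**Making an accurate estimate desirable.** Set

$$m=\min\Big\{T-H,\Big\lceil\frac2{1-\delta}\Big\rceil\Big\},\qquad\Omega=\sum_{t>H}\omega_t,\qquad\tau=\frac{\Omega}{\sum_{t=H+1}^{H+m}\omega_t},$$

with $m=T-H$ when $\delta=1$. Then $1\le\tau\le(1-e^{-2})^{-1}<6/5$. Also $m\le CL$, because $L\ge(1-e^{-1})\min\{T,1/(1-\delta)\}$.

By (3), $\rho^2:=(s-\frac12)^2+b^2=\frac14-\kappa$, and $\kappa/\rho^2>-4/5$. We may therefore define

$$\lambda=\sqrt{1+\tau\kappa/\rho^2}\ge1/5.$$

It satisfies $|\lambda-1|\le|\lambda^2-1|\le C|\kappa|$. Put $\lambda_t=\lambda$ for $H<t\le H+m$, and $\lambda_t=1$ afterwards. The targets are given by

$$s_t=\tfrac12+\lambda_t(s-\tfrac12),\qquad b_t=\lambda_tb,\qquad a_t=s_t-b_t. \tag{14}$$

The quantity $s_t^2+b_t^2-s_t=\lambda_t^2\rho^2-\frac14$ equals $(\tau-1)\kappa$ in the first $m$ commitment rounds and $-\kappa$ in the others. By the choice of $\tau$, its sum with weights $\omega_t$ is zero. Hence

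$$\Lambda:=\sum_{t>H}\omega_t(s_t^2+b_t^2)=\sum_{t>H}\omega_ts_t.$$

We have $c\Omega\le\Lambda\le C\Omega$, since $b_t\ge b/5$ and the coefficients are bounded. It follows that

$$\sum_{t>H}\omega_tc_A(a_tz,b_tz;\theta)=\Lambda(z-\theta)^2+(\Omega-\Lambda)\theta^2. \tag{15}$$

Thus A wants $z$ to be close to $\theta$. P completes her policy by choosing $N\ge200$ so large that $\eta\le\Lambda/(HT)$.

**Bounding the regret of any best response.** The policy depends on the past only through finitely many signs. Backward induction over these sign histories minimizes, at each one, a continuous function of $(\theta,v)$ that is coercive in $v$. So a best response exists, and choosing smallest minimizers makes it measurable in $\theta$. Actions after round $H$ affect no later law, so every best response is almost surely stage-optimal in those rounds.

Fix $\theta\notin\mathcal Q$. Take any strategy that is stage-optimal after round $H$, and put $\mathcal E=\mathbb E_\theta(z-\theta)^2$. By (5), (13) and (15), its discounted cost is

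$$K(\theta)+\sum_{t\le H}\omega_t\mathbb E_\theta[W(v_t)-W(d)]+\Lambda\mathcal E+\varepsilon, \tag{16}$$

where $K(\theta)$ does not depend on the strategy and

$$|\varepsilon|\le C_1\Big[H\eta(1+|\theta|)+\frac{\Lambda(1+\theta^2+\mathcal E)}k\Big].$$

The constant $C_1$ does not depend on $k$ or $N$. Taking $k_0\ge2C_1$ gives

$$|\varepsilon|\le\frac{\Lambda\mathcal E}2+\frac{C\Lambda(1+\theta^2)}T.$$

One strategy available to A is to answer honestly, with $v_t=d\operatorname{sgn}(\theta-q_t)$. It makes the sum in (16) vanish. Since $d>3\sigma$, (11) gives $\mathcal E\le C(1+\theta^4)/T$ for this strategy. A best response costs no more, so it satisfies

$$\sum_{t\le H}\omega_t\mathbb E_\theta[W(v_t)-W(d)]+\frac\Lambda2\mathcal E\le\frac{C\Lambda(1+\theta^4)}T. \tag{17}$$

All terms on the left are nonnegative, so $\mathcal E\le C(1+\theta^4)/T$. Moreover, $\Lambda\le CT\omega_t$ for $t\le H$, so

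$$\mathbb E_\theta v_t^2\le\mathbb E_\theta W(v_t)\le C(1+\theta^4).$$

The search therefore costs P at most $CH(1+\theta^4)$. By (14), the sum in (12) is at most $C\kappa^2m$. Adding the two phases gives

$$R(\theta)\le C(1+\theta^4)(\log T+\kappa^2L). \tag{18}$$

**The cost of patience under any policy.** Take any policy and best response with $\mathcal R<\infty$. The set $\Theta'=\{\theta:R(\theta)<\infty\}$ has full measure. On it, define

$$S(\theta)=\sum_t\omega_t\mathbb E_\theta[u_t+v_t],\qquad M(\theta)=\sum_t\omega_t\mathbb E_\theta[(u_t+v_t)^2+v_t^2].$$

Type $\theta$ can copy the strategy of type $\theta'$ and pay $L\theta^2+M(\theta')-2\theta S(\theta')$. Following the usual envelope argument (see Milgrom & Segal, 2002), put

$$U(\theta)=\inf_{\theta'\in\Theta'}\big[M(\theta')-2\theta S(\theta')\big].$$

This function is concave and at least $-L\theta^2$, so it is locally Lipschitz. For $\theta\in\Theta'$, the infimum is attained at $\theta'=\theta$. Thus $U=M-2\theta S$ and $U'=-2S$ almost everywhere. With $\chi(\theta)=\theta(1-\theta)$, integration by parts gives

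$$\int_0^1\big[(M-2\theta S)\chi'-2S\chi\big]\,d\theta=0. \tag{19}$$

First-best play would give $S=Ls\theta$ and $M=L(s-\kappa)\theta^2$. For those functions, the integral in (19) equals $2L\kappa\int_0^1\theta\chi\,d\theta=L\kappa/6$. On the other hand, (2), the Cauchy–Schwarz inequality and $\sum_t\omega_t^2\le L$ show that, for $\theta\in[0,1]\cap\Theta'$,

$$|S(\theta)-Ls\theta|+|M(\theta)-L(s-\kappa)\theta^2|\le C\big(\sqrt{LR(\theta)}+R(\theta)\big).$$

The prior density is bounded below on $[0,1]$. Subtracting the two integrals therefore yields

$$L|\kappa|\le C\big(\sqrt{L\mathcal R}+\mathcal R\big).$$

Since $|\kappa|<1$, this implies $\mathcal R\ge c\kappa^2L$. Combining this with (8), (18) and Theorem 1, which covers $\delta=0$, we obtain the main result.

**Theorem 2.** *Let $T\ge2$ and $\delta\in[0,1]$, and suppose that P knows $\delta$.*

*(i) There is a deterministic policy, not depending on the prior, to which a best response exists and under which every best response satisfies*

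$$R(\theta)\le C(1+\theta^4)(\log T+\kappa^2L)\qquad\text{for all }\theta\notin\mathcal Q.$$

*(ii) Every policy, randomized or not, and every best response to it satisfy*

$$\mathcal R\ge c(\log T+\kappa^2L).$$

*Hence the optimal value of $\mathcal R$ is $\Theta(\log T+\kappa^2L)$, however A breaks ties. The constants do not depend on $T$ or $\delta$, and they are uniform for $\beta$ in compact subsets of $(0,\infty)$.*

**When $\delta$ is known only roughly.** Suppose P knows only that $0<\delta_0\le\delta\le\delta_1<1$. She can use (14) with $\tau=1$ and

$$m=\min\big\{T-H,\lceil(\log T)/(1-\delta_1)\rceil\big\}.$$

She chooses $N$ from the bound $\Lambda:=\sum_{t>H}\omega_t(s_t^2+b_t^2)\ge c\delta_0^H$. Now $|\Lambda-\sum_{t>H}\omega_ts_t|\le\delta^m\Omega\le\Omega/T$ if $m<T-H$, and the difference is zero otherwise. So (15) holds up to an error of at most $C\Lambda(\theta^2+(z-\theta)^2)/T$.

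For $T$ above a constant, this error is absorbed in (17) as before. For smaller $T$, P uses $\Gamma_t\equiv0$. A single policy therefore achieves

$$\mathcal R\le C\Big(1+\frac{\kappa^2}{1-\delta_1}\Big)\log T\qquad\text{for all }\delta\in[\delta_0,\delta_1].$$

## 6 DISCUSSION AND CONCLUSION

Theorem 2 separates two costs. The term $\log T$ pays for carrying the type through a noisy channel, and even a cooperative agent cannot remove it. The term $\kappa^2L$ pays for making honesty worthwhile. Observation noise adds no term linear in $T$. Against a fully patient agent, every policy has linear regret relative to the first best unless $\beta=\sqrt3-1$, where the optimal regret remains logarithmic.

Our guarantees rely on commitment and on the unrestricted action set of the model. The forcing laws respond enormously to rare observations, and Proposition 1 shows that steep laws are unavoidable against a myopic agent when $\beta\ne1$. We have determined the order of the regret but not its leading constants. The optimal regret against a discounting agent under bounded laws remains open, as does the exact price of not knowing his discount factor.
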